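# WHY IS THE RAREST CLASS THE WORST CASE? A DIRECT PROOF OF THE EXACT REVERSE-TO-FORWARD KL CONVERSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A reverse-KL budget around a known categorical distribution limits forward KL, and the exact limit depends only on the smallest class probability. This is the least-mass theorem of Anonymous (2027). Its original proof reduces a maximizer to two likelihood ratios by Lagrange stationarity, then compares the resulting binary problems by implicit differentiation. We give a proof with neither stage. One function of one variable compares any feasible distribution directly with the claimed optimum, using only the concavity of the logarithm. The argument covers every alphabet size, every positive baseline, and every budget. It also identifies all maximizers and shows that they maximize the Rényi divergence of every finite positive order.

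## 1 INTRODUCTION

A baseline can be accurate in reverse KL and poor in forward KL. For $q=(m,1-m)$ and $p=(1/2,1/2)$, the divergence $\mathrm{KL}(q\|p)$ never exceeds $\log 2$, while $\mathrm{KL}(p\|q)$ diverges as $m\to0$. A conversion between the two directions must therefore use some feature of $q$.

Anonymous (2027, Theorem 2) shows that the smallest entry of $q$ is enough. The worst case raises a rarest class and shrinks the others by a common factor. That paper lists this result first among its methodological contributions and uses it to audit claims of conditional information.

Our question is whether *this worst case can be verified without solving an optimization problem*. Three steps suffice. **Interpolation:** choose a combination of the two KL integrands and a linear term that is stationary at two prescribed likelihood ratios. **Shape:** observe that this function rises, falls, and rises again. **Averaging:** sum over classes, noting that the class with the largest ratio has baseline mass at least $\min_j q_j$. Section 2 states the theorem and Section 3 proves it. Section 4 gives consequences on which the proof does not depend.

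## 2 THE SMALLEST PROBABILITY DETERMINES THE BOUND

Logarithms are natural. For probability vectors on $K\ge2$ classes, write $\mathrm{KL}(p\|q)=\sum_j p_j\log(p_j/q_j)$. A term with $p_j=0$ is zero, and a term with $p_j>0=q_j$ is infinite. Write $\mathrm{kl}(s\|t)$ for the divergence between $(s,1-s)$ and $(t,1-t)$.

Fix $m\in(0,1)$ and $\delta\in[0,\infty)$. The function $t\mapsto\mathrm{kl}(m\|t)$ has derivative $(t-m)/\{t(1-t)\}$ and increases continuously from $0$ to $\infty$ on $[m,1)$. Hence exactly one $v=v_+(m,\delta)\in[m,1)$ satisfies $\mathrm{kl}(m\|v)=\delta$. Put $F_\delta(m)=\mathrm{kl}(v\|m)$.

**Theorem 1 (Least-mass bound; Anonymous, 2027).** *Let $q$ be a strictly positive probability vector and let $m=\min_j q_j$. For each $\delta\ge0$,*

$$\max_{p:\ \mathrm{KL}(q\|p)\le\delta}\mathrm{KL}(p\|q)=F_\delta(m). \tag{1}$$

*For any class $i$ with $q_i=m$, the maximum is attained by*

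$$p^*_i=v,\qquad p^*_j=\frac{1-v}{1-m}\,q_j\quad(j\ne i). \tag{2}$$

Evaluating (1) therefore takes one pass through $q$ and the solution of one scalar equation.

## 3 BOUNDING FORWARD KL WITH ONE FUNCTION

Both divergences are $q$-averages of functions of the ratio $x=p_j/q_j$, namely $x\log x$ and $-\log x$. The $q$-average of $x$ itself is one. The proof combines these three functions, with coefficients that depend on the competitor $p$.

*Proof of Theorem 1.* The vector $p^*$ has ratio $b=v/m$ on baseline mass $m$ and ratio $a=(1-v)/(1-m)$ on the rest. By definition,

$$\begin{aligned}
mb+(1-m)a&=1,\\
-m\log b-(1-m)\log a&=\delta,\\
mb\log b+(1-m)a\log a&=F_\delta(m).
\end{aligned}\tag{3}$$

Thus $p^*$ is a feasible probability vector with the claimed value. If $\delta=0$, the only feasible vector is $q=p^*$. Assume $\delta>0$, so that $0<a<1<b$.

**Interpolation.** Take any feasible $p$. Its ratios $x_j=p_j/q_j$ are positive because $\mathrm{KL}(q\|p)$ is finite. Let $M=x_k$ be the largest, so $M\ge1>a$. Set

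$$\lambda=\frac{\log(M/a)}{1/a-1/M}>0.$$

Then $\log x+\lambda/x$ takes a common value $c$ at $x=a$ and $x=M$. Define

$$\varphi(x)=(x+\lambda)\log x-(c+1)x,\qquad\text{so that}\qquad \varphi'(x)=\log x+\frac{\lambda}{x}-c.$$

**Shape.** The derivative is a strictly convex function of $1/x$ and vanishes at $x=a$ and $x=M$. It is therefore negative between these points and positive outside them. Hence $a$ is the unique maximizer of $\varphi$ on $(0,M]$, and $M$ is its unique minimizer on $[a,\infty)$. In particular,

$$\varphi(x_j)\le\varphi(a)\ \text{ for every } j,\qquad \varphi(x_k)\le\varphi(b). \tag{4}$$

**Averaging.** Since $q_k\ge m$, we may apply the second inequality to mass $m$ of class $k$ and the first to all remaining mass:

$$\begin{aligned}
\sum_j q_j\varphi(x_j)&=m\varphi(x_k)+(q_k-m)\varphi(x_k)+\sum_{j\ne k}q_j\varphi(x_j)\\
&\le m\varphi(b)+(1-m)\varphi(a).
\end{aligned}\tag{5}$$

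The left side equals $\mathrm{KL}(p\|q)-\lambda\,\mathrm{KL}(q\|p)-(c+1)$. By (3), the right side equals $F_\delta(m)-\lambda\delta-(c+1)$. Therefore

$$\mathrm{KL}(p\|q)\le F_\delta(m)-\lambda\{\delta-\mathrm{KL}(q\|p)\}\le F_\delta(m). \tag{6}$$

This proves (1). □

## 4 WHAT ELSE THE COMPARISON ESTABLISHES

### 4.1 ALL MAXIMIZERS AND THE ORDER OF BINARY PROBLEMS

**Corollary 1 (Equality cases).** *The vectors in (2) are the only maximizers in (1).*

*Proof.* The case $\delta=0$ is immediate. For $\delta>0$, a maximizer gives equality throughout (6), and hence in each termwise comparison in (5). The first term gives $\varphi(M)=\varphi(b)$, so $M=b$. The second gives $q_k=m$, because $\varphi(M)<\varphi(a)$. The remaining terms give $x_j=a$ for $j\ne k$. □

The original proof needs the monotonicity of $F_\delta$ as an input. Here it is a consequence.

**Corollary 2 (Binary monotonicity).** *If $0<m\le w<1$ and $\delta\ge0$, then $F_\delta(w)\le F_\delta(m)$.*

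*Proof.* Both sides vanish when $\delta=0$. For $\delta>0$, the only relation between $m$ and $q$ used to derive (6) was $q_k\ge m$. Take $q=(w,1-w)$ and $p=(u,1-u)$ with $u=v_+(w,\delta)$. The first class has the largest ratio and has mass $w\ge m$. Thus (6) applies, and its left side is $F_\delta(w)$. □

### 4.2 WHEN THE DIVERGENCES CHANGE

For strictly positive $p$ and $q$, write $D_f(p\|q)=\sum_j q_jf(p_j/q_j)$. The hypothesis below adapts the convexity condition that Berry and Sanders (2003) use for unweighted entropies.

**Proposition 1 (General pairs).** *Let $f,g$ be differentiable on $(0,\infty)$, with $g'$ strictly increasing. Suppose $f'=\Psi\circ g'$, where $\Psi$ is convex and nondecreasing on an interval containing the range of $g'$. With $q,m$ as in Theorem 1, define $p^*$ by (2) for any $v\in(m,1)$. Then every strictly positive probability vector $p$ satisfies*

$$D_g(p\|q)\le D_g(p^*\|q)\quad\Longrightarrow\quad D_f(p\|q)\le D_f(p^*\|q).$$

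*Proof.* Define $a,b,x_j,k,M$ as before. Let $s\mapsto\lambda s+c$ be the line agreeing with $\Psi$ at $g'(a)$ and $g'(M)$. Its slope $\lambda$ is nonnegative. Put $\varphi(x)=f(x)-\lambda g(x)-cx$. Convexity of $\Psi$ gives $\varphi'\le0$ on $[a,M]$ and $\varphi'\ge0$ elsewhere. Inequalities (4) and (5) follow, and (5) now reads

$$D_f(p\|q)-D_f(p^*\|q)\le\lambda\{D_g(p\|q)-D_g(p^*\|q)\}.$$

The right side is nonpositive by assumption. □

For example, take $g(x)=-\log x$ and $f(x)=(x^\alpha-1)/(\alpha-1)$, where $\alpha>0$ and $\alpha\ne1$. Then $\Psi(s)=\alpha(-s)^{1-\alpha}/(\alpha-1)$ for $s<0$, and $\Psi'(s)=\alpha(-s)^{-\alpha}$ is positive and increasing. The Rényi divergence of order $\alpha$ is $\log\{1+(\alpha-1)D_f\}/(\alpha-1)$, an increasing function of $D_f$. The same $p^*$ thus maximizes all these divergences under a reverse-KL budget.

## 5 RELATED WORK AND LIMITATIONS

Theorem 1 and its attaining distribution are due to Anonymous (2027). Table 1 compares the proof above with the argument outlined in that paper's main text.

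Table 1: **The direct comparison removes both the binary reduction and the analysis of the binary problems.**

| Task | Original argument | Section 3 |
|---|---|---|
| Describe a maximizer | Lagrange stationarity at an extremum | Not needed |
| Reduce to two classes | At most two distinct ratios, then subset masses | Not needed |
| Compare subset masses | Implicit differentiation of $F_\delta(w)$ | The inequality $q_k\ge m$ |
| Determine a sign | Rewriting $F_\delta'$ and using $2\sinh(t/2)\ge t$ | Concavity of $\log$ |
| Treat the lower root | Complement symmetry | Not needed |

Two earlier results are close in both statement and method. Müller-Hermes et al. (2016, Theorem 3.1) show that the infimum of $\mathrm{KL}(q\|p)/\mathrm{KL}(p\|q)$ equals its binary value at $\min_jq_j$, and prove the same for quantum states. They use Lagrange multipliers followed by a quasi-concavity lemma. Gu and Polyanskiy (2020, Proposition 13) solve the case of uniform $q$, including uniqueness, with objective and constraint exchanged. They use stationarity and then differentiate in the number of large coordinates, treated as a real variable.

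The first stage of both proofs rests on the fact that an equation of the form $\log x+\lambda/x=c$ has at most two roots. Section 3 uses the same elementary shape. Its new step is to prescribe the roots, taking one from the claimed optimum and the other from the competitor's largest ratio. With that choice no second stage remains, and $M$ never has to be compared with $b$.

Extremizers with one large coordinate and all others equal are familiar for uniform weights (Harremoës and Topsøe, 2001). Berry and Sanders (2003) and Cîrtoaje (2007) obtain them under general convexity conditions by varying three coordinates at a time. They also treat the opposite extremum, which Proposition 1 does not address.

Averaging a pointwise inequality between integrands is standard; Sason and Verdú (2016) develop it as functional domination. Interpolating at selected points and controlling sign changes belongs to the classical theory of generalized convexity and moment problems (Karlin and Novikoff, 1963; Karlin and Studden, 1966). The crossing arguments of that theory suggested our choice of $\varphi$. We claim neither technique as new, and the proofs above invoke no theorem from these works.

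The scope is that of the original theorem: $q$ is known and positive, and $\delta$ is supplied. We do not revisit the diagnostic separation, sampled-report bound, or failure-aware certificate of Anonymous (2027).

## 6 CONCLUSION

The rarest class is the worst case because the largest likelihood ratio of any competitor occupies at least that much baseline mass. A function with a peak at the optimum's lower ratio and a trough at the competitor's largest ratio turns this observation into the exact bound.
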